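# ON THE CONVERGENCE OF RANDOM WALK SIMULATED ANNEALING FROM ALL STARTING POINTS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run Simulated Annealing on a convex body from every starting point, with the same random input, and ask whether the worst of these runs converges in probability to the global minimum. The candidates are random walk steps with a bounded, lower semi-continuous density. If one step can improve every non-optimal point, the answer is positive for all continuous objectives and all cooling schedules $\beta_t\to0$. If the search may first have to move along a level set, cooling can be too fast. For nonincreasing schedules and step densities positive at the origin, the worst run converges for all Hölder objectives of this kind if and only if $\sum_t t^{-1}\beta_t^{K/t}=\infty$ for every $K>0$. Geometric cooling passes this test, while $\beta_t=(\log t)^{-t}$ and greedy search fail it.

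*Key words and phrases.* Global optimization, Simulated Annealing, random dynamical system, set attractor, synchronizing word.

## 1. Introduction

Let $A$ be compact and let $f\colon A\to\mathbb R$ be continuous, with $\min f=0$ and $A^\star=f^{-1}(0)$. Many methods of searching for $A^\star$ have the form
$$X_{t+1}=T_t(X_t,Y_t),\tag{1.1}$$
where the variables $Y_t$ are independent. Tarłowski [10], continuing the approach of [9], studied (1.1) through the dynamical system which it induces on probability measures. His Theorem 5 concerns Simulated Annealing (SA). Under a continuity assumption, it gives $Ef(X_t)\to0$ for every cooling schedule tending to zero, provided that each non-optimal point has a positive probability of being improved in one step.

Equation (1.1) contains more than the distributions of $X_t$. One realization of $(Y_t)$ moves all points of $A$ simultaneously, so we may ask whether $A^\star$ attracts the whole space under these random maps. In algorithmic terms: can somebody who knows the random seed choose a bad starting point? Convergence from each fixed point does not decide this, because there are uncountably many points. In fact, the assumptions of [10] allow a bad starting point for every seed (Example 1).

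The standard convergence theorems for SA on continuous spaces [2, 3, 8] fix the initial distribution independently of the noise. The closest result known to us is due to Gerber and Bornn [6], who prove convergence for a deterministic low-discrepancy input. Their deterministic theorem concerns one-dimensional problems and candidate densities bounded below on the whole domain. The distinction between attracting points and attracting sets is classical for random dynamical systems [4, 5]. Synchronization of certain random piecewise translations was studied by Gorodetski and Kleptsyn [7]. We do not know of an earlier theorem on the worst starting point for SA with independent random steps.

We answer the question for random walk candidates. Theorem 1 shows that the one-step assumption of [10] gives convergence of the worst run, in any dimension and with no regularity of $f$ beyond continuity. Theorem 2 treats a weaker assumption, which allows several steps along a level set before an improvement. For Hölder objectives, step densities positive at the origin and nonincreasing schedules, it determines exactly which schedules always work. The border lies at $\log(1/\beta_t)\asymp t\log\log t$. We do not consider objectives on which uphill moves are unavoidable.

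Section 2 introduces the model and Section 3 states the results. Section 4 constructs bad starting points for fast schedules. Sections 5 and 6 prepare the convergence proofs, which are completed in Section 7. A combinatorial lemma is proved in the Appendix.

## 2. Some Observations on Uniform Global Convergence

Except in Example 1, we assume that:

- $A\subset\mathbb R^n$ is compact and convex, with nonempty interior;
- $f\colon A\to\mathbb R$ is continuous and $\min f=0$;
- the steps $\xi_t$ are i.i.d. with a bounded, lower semi-continuous density $q$;
- the variables $\zeta_t$ are i.i.d. exponential with mean one, and independent of the steps;
- the cooling schedule $\beta_t\ge0$ is deterministic and $\beta_t\to0$.

Put $h_t=\beta_t\zeta_t$ and
$$T(x,\xi,h)=\begin{cases}x+\xi,&\text{if }x+\xi\in A\text{ and }f(x+\xi)\le f(x)+h,\\ x,&\text{otherwise.}\end{cases}$$
We call $x+\xi$ the *candidate*. For $x\in A$ define
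$$X^x_0=x,\qquad X^x_{t+1}=T(X^x_t,\xi_t,h_t).$$
This is the algorithm of [10, Section 4], with uniform variables $r_t=e^{-\zeta_t}$ and with candidates outside $A$ discarded. The case $\beta_t\equiv0$ is the *greedy search*.

Let
$$V_t=\sup_{x\in A}f(X^x_t).$$
We work on a complete probability space, so this supremum is measurable, as are the events below which involve a quantifier over $x$. We say that the algorithm *converges uniformly* if $EV_t\to0$. By compactness, this is equivalent to $\sup_x d(X^x_t,A^\star)\to0$ in probability.

**Observation 1.** *If $\sum\beta_t<\infty$, then uniform convergence implies $V_t\to0$ almost surely.*

Indeed, $V_{t+1}\le V_t+h_t$ and $\sum h_t<\infty$ almost surely, so $V_t$ has an almost sure limit.

Uniform convergence is not determined by the transition probabilities.

**Example 1.** Let $A=\mathbb R/\mathbb Z$, let $\xi_t$ be uniform, and let $f$ be smooth, with $\min f=0$ and $f=1$ on a closed half-circle $H$. The candidates $\xi$ and $2x+\xi$ give the same transition probabilities, and both satisfy the assumptions of [10, Theorem 5].

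For the first, $f(\xi_s)<\varepsilon$ implies $V_{s+1}\le\varepsilon$, and uniform convergence follows. For the second, each map $x\mapsto2x+\xi_t$ sends $H$ onto the circle. By compactness, some point has all its iterates in $H$. All its candidates are accepted, so $V_t\ge1$ for every $t$ and every realization.

## 3. Main results and conclusions

We consider two descent conditions.

- **(D1)** For every $x\notin A^\star$, $P(x+\xi_0\in A,\ f(x+\xi_0)<f(x))>0$.
- **(D)** For every $x\notin A^\star$, the greedy search from $x$ has a positive probability of eventually reaching a value smaller than $f(x)$.

Condition (D1) is assumption (4.1) of [10]. The weaker condition (D) is necessary for the greedy search to converge from each fixed point.

**Theorem 1.** *Under (D1), the algorithm converges uniformly for every schedule $\beta_t\to0$, monotone or not.*

In particular, with nondegenerate Gaussian steps we have $EV_t\to0$ for every continuous $f$ and every such schedule.

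**Theorem 2.** *Let $\beta_t$ be nonincreasing and tend to zero. Consider the condition*
$$\sum_{t\ge1}\frac{\beta_t^{K/t}}{t}=\infty\quad\text{for every }K>0.\tag{3.1}$$

1. *If (3.1) holds, then the algorithm converges uniformly whenever $q(0)>0$, $f$ is Hölder continuous and (D) holds.*
2. *If (3.1) fails, take $A=[0,2]$ and steps uniform on $(-1,1)$. For every integer $k\ge1$ there is $f\in C^k(A)$ such that (D) holds and $\sup_xEf(X^x_t)\to0$, but*
$$P\big(\exists x\in A\ \ \forall t\ \ f(X^x_t)=1\big)>0.$$

Condition (3.1) holds if $\log(1/\beta_t)=o(t\log\log t)$. This covers logarithmic, polynomial and geometric cooling. It fails for $\beta_t=(\log t)^{-\kappa t}$, however small $\kappa>0$ is, and for the greedy search. Thus there are $C^k$ objectives on which a positive temperature is unnecessary for each fixed starting point, but necessary for all of them together.

For large $j$ and $2^j\le t<2^{j+1}$ we have $\beta_{2^{j+1}}^{K/2^j}\le\beta_t^{K/t}\le\beta_{2^j}^{K/2^{j+1}}$. Hence (3.1) is equivalent to
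$$\sum_j\beta_{2^j}^{K/2^j}=\infty\quad\text{for every }K>0.\tag{3.2}$$

## 4. Fast Cooling

This section proves Theorem 2(2). We construct a plateau whose only exit without uphill moves leads through a Cantor set of positive measure. The bad starting point is chosen so that all its attempts to use this exit land in gaps.

The gaps come from sets which contain a translate of every small set. The following lemma is a weak form of a result of Alon, Bukh and Sudakov [1]. Their argument is recalled in the Appendix.

**Lemma 1.** *There is $\varepsilon_*>0$ with the following property. If $0<\varepsilon\le\varepsilon_*$, $m\ge1$ and $N=\lceil\varepsilon^{-2m}\rceil$, then some $U\subset\mathbb Z/N\mathbb Z$ with at most $2\varepsilon N$ elements contains a translate of every set of at most $m$ elements.*

*Proof of Theorem 2(2).* **The scales.** Fix $K\ge1$ for which the series (3.2) converges. Put
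$$a=\frac1{220(k+1)K},\qquad \varepsilon_j=\sum_{i\ge j}2^{j-i}\big(\beta_{2^i}^{K/2^i}+2^{-i}\big).$$
Then
$$\sum_j\varepsilon_j<\infty,\qquad \varepsilon_i\ge2^{i-j}\varepsilon_j\ \ (i\le j),\qquad \beta_t\le\varepsilon_j^{2^j/K}\ \ (t\ge2^j).\tag{4.1}$$

Below, $j_0$ is sufficiently large and $j\ge j_0$. Let $m_j=\lceil8a2^j\rceil\le9a2^j$, and let $N_j,U_j$ be given by Lemma 1 for $\varepsilon_j,m_j$. Define
$$\rho_{j_0}=a/4,\qquad \rho_{j+1}=\rho_j4^{-m_j}/N_j.$$
Since $4^{m_i}N_i\le\varepsilon_i^{-3m_i}$, (4.1) gives
$$\log\frac2{\rho_{j+1}}\le\log\frac8a+27a\sum_{i=j_0}^j2^i\Big(\log\frac1{\varepsilon_j}+(j-i)\log2\Big)\le110a2^j\log\frac1{\varepsilon_j}.$$
Consequently,
$$(\rho_{j+1}/2)^{k+1}\ge\varepsilon_j^{2^j/(2K)}.\tag{4.2}$$

**The function.** Let $G_j$ be the union of the intervals $((i-1)\rho_{j+1},(i+3)\rho_{j+1})$ over the integers $i$ whose residue modulo $N_j$ belongs to $U_j$. This set has period $N_j\rho_{j+1}\le a$ and density at most $8\varepsilon_j$. Thus the compact set
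$$C=[3/4,\,3/4+a]\setminus\bigcup_{j\ge j_0}G_j$$
has measure at least $a(1-16\sum_{j\ge j_0}\varepsilon_j)>0$.

Put $I=[0,a]$ and $F=I\cup C\cup[3/2,2]$. Define $f=1$ on $I\cup C$ and $f(x)=1-(2x-3)^{k+1}$ on $[3/2,2]$. On each component $(y,y')$ of $A\setminus F$ let
$$f=1+\varphi^{k+1},\qquad\varphi(x)=\frac{(x-y)(y'-x)}{y'-y}.$$
Writing $d=d(x,F)$, we have $d/2\le\varphi\le d$, $|\varphi'|\le1$ and $|\varphi''|\le1/d$. The $i$-th derivative of $\varphi^{k+1}$ is therefore $O(d^{k+1-i})$, uniformly over the components. Hence $f\in C^k(A)$.

Fix $\varepsilon\in(0,1)$. One step can lead from $[0,3/4)$ to $C$, from $[3/4,3/2]$ to $(3/2,7/4)$, and from $(3/2,2]$ to $\{f<\varepsilon\}$. So every point reaches $\{f<\varepsilon\}$ by at most three nonincreasing moves, with probability at least some $p>0$. This gives (D). It also gives, for $t\ge3N$,
$$P(f(X^x_t)>2\varepsilon)\le(1-p)^N+\varepsilon^{-1}\sum_{s=t-3N}^{t-1}\beta_s.$$
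Therefore $\sup_xEf(X^x_t)\to0$.

**The event.** Call a time $t$ *short* if $|\xi_t|\le2a$, and *long* if $|\xi_t-3/4|\le2a$. The probability that $t$ is short or long is $4a$. Consider the following conditions:

- $\xi_t<-a$ for all $t<2^{j_0}$;
- for each $j\ge j_0$, the block $[2^j,2^{j+1})$ contains at most $m_j$ short or long times, and $\zeta_t<2^{2^j/(2K)}$ throughout this block.

By Chebyshev's inequality, the second condition fails with probability at most
$$\sum_{j\ge j_0}\Big(\frac1{4a2^j}+2^j\exp\big(-2^{2^j/(2K)}\big)\Big)<1.$$
The two conditions are independent, so both hold with positive probability. Fix such a realization.

By (4.1) and (4.2), in block $j$ we have $h_t<(\rho_{j+1}/2)^{k+1}$. Hence:

$(\ast)$ *In block $j$, a point of $I$ accepts every candidate in $I$ and rejects every candidate at distance at least $\rho_{j+1}$ from $F$.*

In particular, a point of $I$ can move only at short or long times.

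**The starting point.** We construct nested closed intervals $I_j\subset I$ of length $\rho_j$ such that, for all $t\le2^j$, the map $x\mapsto X^x_t$ is a translation on $I_j$ with values in $I$. No point of $I$ moves before time $2^{j_0}$, so any $I_{j_0}$ will do.

Suppose that $I_j$ is given. During block $j$, consider the auxiliary motion which accepts exactly the candidates in $I$. Go through the short times in order. At each of them keep one of the two end quarters of the current interval of starting points. Choose this quarter so that the distance of its candidates from $\{0,a\}$ is at least its length. This is possible because the candidates of the current interval form an interval of length at most $a/4$. The auxiliary motion then remains a translation on the retained interval.

Shortening the result if necessary, we obtain an interval $[x_0,x_0+N_j\rho_{j+1}]$. At each short time, its candidates either lie in $I$ or are at distance at least $\rho_{j+1}$ from $F$.

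At a long time $t$ of the block, the auxiliary candidate has the form $x+s_t$, where $x$ is the starting point. Let $i_t=\lfloor(x_0+s_t)/\rho_{j+1}\rfloor$. By Lemma 1 there is $0\le i<N_j$ such that $i+i_t\in U_j$ modulo $N_j$ for all these times. Take
$$I_{j+1}=[x_0+i\rho_{j+1},\ x_0+(i+1)\rho_{j+1}].$$
Its candidates at a long time $t$ lie in $[(i+i_t)\rho_{j+1},(i+i_t+2)\rho_{j+1}]$. They are therefore at distance at least $\rho_{j+1}$ from $F$. By $(\ast)$, the true motion of $I_{j+1}$ agrees with the auxiliary motion throughout the block.

This completes the induction. The common point of the intervals $I_j$ stays in $I$ forever. □

## 5. Bands and Synchronizing Words

A *trajectory on $[u,v]$* is a sequence satisfying $x_{t+1}=T(x_t,\xi_t,h_t)$ for $u\le t<v$, with arbitrary $x_u\in A$. Define the *band*
$$B(c,\gamma)=\{x\in A\colon|f(x)-c|\le\gamma\}.$$
Let $S(c,\gamma,u,v)$ be the event that some trajectory on $[u,v]$ stays in this band. Enlarging the time interval makes this event smaller.

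The next lemma reduces uniform convergence to emptying bands. The idea of controlling the total increase between successful times follows condition (C1) of [10].

**Lemma 2.** *Assume that for every $c\in(0,\max f]$ there is $\gamma>0$ with the following property.*

**(W)** *For every $\theta\in(0,1)$ and all sufficiently large $u$, there is $v>u$ such that $\sum_{t=u}^{v-1}\beta_t\le\theta$ and $P(S(c,\gamma,u,v))\le\theta$.*

*Then $EV_t\to0$.*

*Proof.* Fix $0<\varepsilon<\max f$. By compactness we can choose intervals $(c_i-\gamma_i/2,c_i+\gamma_i/2)$, $1\le i\le J$, with $(c_i,\gamma_i)$ satisfying (W), as follows. The first contains $\max f$, each subsequent one contains the left endpoint of its predecessor, and $c_J-\gamma_J/2<\varepsilon$. Let $\gamma_*=\min\gamma_i$.

Fix $\theta$. For each $i$, property (W) divides a half-line of times into consecutive windows. For large $t$, let $W_J$ be the last window of the $J$-th division which ends by time $t$. Going backwards, let $W_i$ be the last window of the $i$-th division which ends by the start of $W_{i+1}$. If $W_1$ starts at $u$, then $\sum_{s=u}^{t-1}\beta_s\le2J\theta$.

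Outside an event of probability at most $J\theta+4J\theta/\gamma_*$, we have $\sum_{s=u}^{t-1}h_s\le\gamma_*/2$, and for each $i$ no trajectory stays in $B(c_i,\gamma_i)$ throughout $W_i$. A trajectory with value at most $c_i+\gamma_i/2$ at the start of $W_i$ must then leave this band downwards. Afterwards its value stays below $c_i-\gamma_i/2$ until time $t$. Induction gives $V_t\le\varepsilon$. Since $\theta$ and $\varepsilon$ are arbitrary and $V_t$ is bounded, the lemma follows. □

Under (D1), a single finite word of steps empties a band.

**Proposition 1.** *Assume (D1) and let $c\in(0,\max f]$. There are $\gamma>0$ and $y_0,\dots,y_{m-1}\in\{q>0\}$ with the following property. If $|\xi_{u+i}-y_i|<\gamma$ for all $i<m$, then no trajectory on $[u,u+m]$ stays in $B(c,\gamma)$, whatever the values $h_t\ge0$ are.*

*Proof.* Put $C=f^{-1}(c)$ and $L=\{x\in\operatorname{int}A\colon f(x)<c\}$. Interiors and boundaries are taken in $\mathbb R^n$. A *limit path* for a word $y_0,\dots,y_{m-1}$ is a sequence $x_0,\dots,x_m\in C$ such that, for each $i<m$:

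- (i) $x_{i+1}\in\{x_i,x_i+y_i\}$;
- (ii) $x_i+y_i\notin L$;
- (iii) if $x_i$ and $x_i+y_i$ belong to $\operatorname{int}C$, then $x_{i+1}=x_i+y_i$.

Suppose that the assertion fails for a given word and all $\gamma>0$. Letting $\gamma\to0$ and passing to a subsequence of the corresponding trajectories, we get a limit path. Indeed, a candidate converging to a point of $L$ is eventually accepted and lies below the band, which gives (ii). Ties are always accepted, which gives (iii). It is therefore enough to find a word in $\{q>0\}$ without a limit path.

**A lattice.** For $x\in C$, the open set $\{q>0\}\cap(L-x)$ is nonempty by (D1), since $\partial A$ has measure zero. So it contains a rational vector. By compactness there are a finite set $R\subset\mathbb Q^n\cap\{q>0\}$ and $\rho>0$ such that
$$\text{for each }x\in C\text{ there is }r\in R\text{ for which the }3\rho\text{-ball about }x+r\text{ lies in }L.\tag{5.1}$$

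Choose a lattice $\Gamma=M^{-1}\mathbb Z^n$ containing $R$. The set $\partial C$ is compact and nowhere dense, so $\partial C+\Gamma$ is closed and nowhere dense. After decreasing $\rho$, we can find a coset $\Gamma'$ of $\Gamma$ at distance more than $3\rho$ from $\partial C$. Put $G=\Gamma'\cap C$, a finite set. The $3\rho$-ball about $g\in\Gamma'$ lies in $\operatorname{int}C$ if $g\in G$, and misses $C$ otherwise.

**An automaton.** Add an absorbing state $\dagger$ to $G$. A letter $r\in R$ sends $g\in G$ to $\dagger$ if the $3\rho$-ball about $g+r$ lies in $L$. It sends $g$ to $g+r$ if $g+r\in G$. In all other cases it fixes $g$.

By (5.1), each state is sent to $\dagger$ by some letter. Removing the surviving states one at a time, as is standard for automata with an absorbing state, we obtain a word which sends all states to $\dagger$. Append all letters of $R$ to it. Call the resulting word $w$ and its length $\ell$.

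**A drift.** Choose a unit vector $\omega$ with rationally independent coordinates. By Kronecker's theorem and compactness of $\mathbb R^n/\Gamma$, there is $s_0$ such that every segment $\{x+s\omega\colon0\le s\le s_0\}$ comes within $\rho$ of $\Gamma'$. Take $\sigma>0$ with $2\ell\sigma<\rho$ and $q(r+\sigma\omega)>0$ for all $r\in R$. Replace each letter $r$ of $w$ by $r+\sigma\omega$, and repeat the new word $\lceil s_0/\sigma\rceil+1$ times.

Suppose that this word has a limit path. By (5.1) and (ii), the path moves at least once during each copy of $w$, and it moves at most $\ell$ times. After $j$ moves it belongs to $x_0+j\sigma\omega+\Gamma$. Hence, at the start of some copy, it is within $\rho+\ell\sigma$ of a point $g\in\Gamma'$. Necessarily $g\in G$.

Throughout this copy, the positions and the candidates stay within $\rho+2\ell\sigma<3\rho$ of the corresponding points of $\Gamma'$. A candidate near a point of $G$ must be taken, by (iii). A candidate near a point of $\Gamma'\setminus G$ lies outside $C$ and cannot be taken. Thus the path follows the automaton, and the transition to $\dagger$ contradicts (ii). □

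## 6. Counting Trajectories

In this section we assume (D), $q(0)>0$ and $|f(x)-f(y)|\le\Lambda|x-y|^\alpha$. We extend $f$ to $\mathbb R^n$ by composing it with the nearest point projection onto $A$. This preserves the Hölder bound. We write $Z^\eta$ for the closed $\eta$-neighbourhood of $Z$, and $|Z|$ for its Lebesgue measure.

Fix $c\in(0,\max f]$ and put
$$C=\{x\in A\colon f(x)=c\},\qquad C_-=C\cap\overline{\{x\in A\colon f(x)<c\}}.$$
Define a finite measure on $[0,\infty)$ by
$$\mu(D)=\big|\{x\in A^1\colon|f(x)-c|\in D\}\big|.$$

**Lemma 3.** *Let $Z\subset\mathbb R^n$, $0<\eta\le1$ and $\varepsilon>0$. The probability that some trajectory on $[u,u+N]$ has at least $\varepsilon N$ candidates in $Z$ is at most*
$$\kappa\eta^{-n}4^N\big(\|q\|_\infty|Z^\eta|\big)^{\varepsilon N},$$
*where $\kappa\ge1$ depends only on $A$.*

*Proof.* We may assume that $\|q\|_\infty|Z^\eta|\le1$. Take an $\eta$-net of $A$ with at most $\kappa\eta^{-n}$ points. Translate the trajectory by at most $\eta$ so that it starts in the net. Its candidates in $Z$ become candidates in $Z^\eta$.

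There are $2^N$ sequences of decisions and $2^N$ sets of times. Once the net point and the decisions are fixed, each position is a function of the earlier steps. The next candidate then belongs to $Z^\eta$ with conditional probability at most $\|q\|_\infty|Z^\eta|$. The union bound finishes the proof. □

**Lemma 4.** *There are $m\ge1$, $p\in(0,1)$ and $\gamma_0>0$ such that the set*
$$L=\{x\in A\colon f(x)<c-2\gamma_0,\ d(x,\partial A)>\gamma_0\}$$
*has the following properties.*

1. *If $d(z,C)\le\gamma_0$, then with probability at least $p$ there is $1\le j\le m$ such that $z+\xi_0+\dots+\xi_{i-1}$ belongs to $C$ for $1\le i<j$ and to $L$ for $i=j$.*
2. *If $d(z,C_-)\le\gamma_0$, then $P(z+\xi_0\in L)\ge p$.*

*Proof.* Let $z\in C$. The greedy search stays in $C$ until its first improvement. Apply (D), fix the times of the accepted steps, and delete the other steps. As $|\partial A|=0$, the event in (1) has positive probability for some fixed $j$ and some $\gamma_0$.

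This probability has the form $\int q(y-z)g(y)\,dy$ with $g$ bounded, so it is continuous in $z$. Decreasing $\gamma_0$ enlarges $L$, so compactness of $C$ gives (1).

Every neighbourhood of $z\in C_-$ contains a nonempty open subset of $\operatorname{int}A$ on which $f<c$. Since $q>0$ near the origin, the same argument with $j=1$ gives (2). □

The next proposition is the main estimate. It says that $N$ steps empty a band if $\mu$ gives little mass to the scales between the squared temperature and $e^{-N}$.

**Proposition 2.** *There are $\gamma>0$, $K>0$ and numbers $\pi_N\to0$ with the following property. Suppose that $0<b\le1/N$, that $\beta_t\ge b$ for $u\le t<u+N$, and that*
$$\mu\big((b^2/2,\ 3e^{-N}]\big)\le b^{K/N},\tag{6.1}$$
*where the interval may be empty. Then $P(S(c,\gamma,u,u+N))\le\pi_N$.*

*Proof.* Take $m,p,\gamma_0,L$ from Lemma 4. Choose $0<\varepsilon<1/(24m)$ so small that, for large $N$,
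$$\sum_{j\le6\varepsilon N}\binom Nj4^j\le(1-p)^{-N/(4m)}.\tag{6.2}$$
Next choose $\gamma\le\gamma_0$ and $\delta\le\min\{\gamma_0/2,1/3\}$ with $\Lambda(2\delta)^\alpha\le\gamma$. We take them so small that the band $B=B(c,\gamma)$ satisfies
$$B\subset C^{\gamma_0/2},\qquad B\cap\{f<c\}\subset(C_-)^{\gamma_0/2},\tag{6.3}$$
and that
$$4e^{n/\alpha}\Big(\|q\|_\infty\big(\mu((0,3\gamma])+|(\partial A)^{3\delta}|\big)\Big)^\varepsilon\le\frac12.\tag{6.4}$$
The inclusions (6.3) hold for small $\gamma$ by compactness. Below, $N$ is large and all implied constants are independent of $u$, $b$ and $N$.

**Step 1: few candidates are ambiguous.** Put $B_0=B(c,b^2)$ and $Z=B^{2\delta}\setminus B_0$. Then $Z\subset Z_1\cup Z_2$, where
$$Z_1=\{x\in A\colon b^2<|f(x)-c|\le2e^{-N}\},$$
$$Z_2=\{x\in A\colon2e^{-N}<|f(x)-c|\le2\gamma\}\cup(\partial A)^{2\delta}.$$

Apply Lemma 3 to $Z_2$ with $\Lambda\eta^\alpha=e^{-N}$. We have $|Z_2^\eta|\le\mu((0,3\gamma])+|(\partial A)^{3\delta}|$, so by (6.4) the resulting bound is $O(2^{-N})$.

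If $Z_1$ is nonempty, then $b^2<2e^{-N}$. Apply Lemma 3 to $Z_1$ with $\Lambda\eta^\alpha=b^2/2$. By (6.1), $|Z_1^\eta|\le b^{K/N}$, and the resulting bound is
$$O\big(b^{K\varepsilon-2n/\alpha}(4\|q\|_\infty^\varepsilon)^N\big).$$
We fix $K$ so large that this is also $O(2^{-N})$.

Finally, $P(h_t<2b^2)\le2b\le2/N$. By Markov's inequality, with probability $1-O(1/N)$ there are at most $\varepsilon N$ times with $h_t<2b^2$, and every trajectory has at most $2\varepsilon N$ candidates in $Z$. Denote this event by $\Omega_0$.

**Step 2: a surviving trajectory has a short description.** On $\Omega_0$, let $(x_t)$ be a trajectory which stays in $B$. Call a point *low* if its value is less than $c-b^2$. Call a time $t$ *exceptional* if $x_t+\xi_t\in Z$, or $h_t<2b^2$, or $x_t$ is low and accepts its candidate.

The low points of $B$ belong to $Z$. Hence at most $2\varepsilon N$ moves end at low points, and at most $2\varepsilon N+1$ moves start from them. So there are at most $6\varepsilon N$ exceptional times.

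Label each exceptional time *accept* or *reject*, according to the decision made. Label each other time *rest* if $x_t$ is low, and *free* if it is not. At a rest time the trajectory does not move.

Fix a finite $\delta$-net of $A$. Choose $z_u$ in it with $|z_u-x_u|\le\delta$, and put $z_t=x_t+z_u-x_u$. We claim that at a free time
$$\text{the candidate is accepted}\iff z_t+\xi_t\in B^\delta.\tag{6.5}$$
An accepted candidate lies in $B$, which gives one implication. Conversely, if $z_t+\xi_t\in B^\delta$, then $x_t+\xi_t\in B^{2\delta}\setminus Z\subset B_0$. Hence $x_t+\xi_t\in A$ and
$$f(x_t+\xi_t)\le c+b^2\le f(x_t)+2b^2\le f(x_t)+h_t.$$
This proves (6.5). It also shows that a free time never leads to a low point.

The label is therefore constant on each run of non-exceptional times. By (6.2), the label sequence belongs to a fixed family with at most $2(1-p)^{-N/(4m)}$ members.

**Step 3: each description is unlikely.** Fix a net point and a label sequence from this family. Together with rule (6.5) they define a process $(z_t)$, in which $z_t$ depends only on the steps before time $t$.

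Divide the time interval into blocks of length $m$, discarding a remainder. At least $N/(2m)$ blocks contain no exceptional label. Each of these is entirely free or entirely rest.

Suppose that $(z_t)$ describes a trajectory as in Step 2. By (6.3), it starts every free block within $\gamma_0$ of $C$, and every rest block within $\gamma_0$ of $C_-$. Moreover, $z_t+\xi_t$ never belongs to $L$. Otherwise $x_t+\xi_t$ would lie in $A$ and have value less than $c-2\gamma_0+\gamma\le c-\gamma$, so the trajectory would leave $B$.

In a free block the process $(z_t)$ accepts all candidates in $C$. By Lemma 4, the requirements of the preceding paragraph hold in a given free or rest block with probability at most $1-p$, conditionally on the past. Summing over the descriptions, we obtain
$$P\big(\Omega_0\cap S(c,\gamma,u,u+N)\big)=O\big((1-p)^{N/(4m)}\big).$$
Together with Step 1, this proves the proposition. □

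## 7. The Proofs

In both proofs we fix $c\in(0,\max f]$ and verify property (W) of Lemma 2.

*Proof of Theorem 1.* Take $m$ and $\gamma$ from Proposition 1. Since $q$ is lower semi-continuous, $m$ consecutive steps satisfy the hypothesis of that proposition with some probability $p>0$. By independence,
$$P(S(c,\gamma,u,u+Nm))\le(1-p)^N.$$
Given $\theta$, fix $N$ with $(1-p)^N\le\theta$. As $\beta_t\to0$, the sum of the temperatures over this window is at most $\theta$ for all large $u$. □

*Proof of Theorem 2(1).* Take $\gamma$ and $K$ from Proposition 2 and fix $\theta\in(0,1)$.

**Case 1: $\sum\beta_t=\infty$.** For large $u$, let $v$ be the first time with $\sum_{t=u}^{v-1}\beta_t\ge\theta/2$. This sum is at most $\theta$. Since $\sum_N\theta/(4N^2)<\theta/2$, there is $1\le N\le v-u$ with
$$\beta_{u+N-1}\ge b:=\frac{\theta}{4N^2}.$$
By monotonicity, $\beta_t\ge b$ on $[u,u+N)$. In particular $N^2\ge\theta/(4\beta_u)$, so $N\to\infty$ as $u\to\infty$. For large $u$ the interval in (6.1) is empty. Proposition 2 then gives $P(S(c,\gamma,u,v))\le\pi_N\le\theta$.

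**Case 2: $\sum\beta_t<\infty$.** By (3.1), all $\beta_t$ are positive. Define $\lambda_j\ge1$ and intervals $D_j$ by
$$b_j=\min\{\beta_{2^{j+1}},e^{-2^j}\}=e^{-\lambda_j2^j},\qquad D_j=(b_j^2/2,\ 3e^{-2^j}].$$
We claim that
$$\mu(D_j)\le e^{-K\lambda_j}\quad\text{for infinitely many }j.\tag{7.1}$$

If $s\in D_j$ and $\tau=\log(3/s)$, then
$$2^j\le\tau<2\lambda_j2^j+\log6\le4\lambda_j2^j.$$
It follows that
$$\sum_{j\colon s\in D_j}\frac1{\lambda_j}\le\sum_{j\colon2^j\le\tau}\frac{4\cdot2^j}{\tau}\le8.$$
Integrating with respect to $\mu$, we get $\sum_j\mu(D_j)/\lambda_j<\infty$. If (7.1) failed, we would therefore have $\sum_je^{-(K+1)\lambda_j}<\infty$. But
$$e^{-(K+1)\lambda_j}=\min\Big\{\beta_{2^{j+1}}^{2(K+1)/2^{j+1}},\ e^{-K-1}\Big\},$$
and the sum of these numbers diverges by (3.2). This proves (7.1).

For each $j$ satisfying (7.1), Proposition 2 applies to the window $[2^j,2^{j+1}]$ with $N=2^j$ and $b=b_j$. Let $u$ be so large that $\sum_{t\ge u}\beta_t\le\theta$. Choose such a $j$ with $2^j\ge u$ and $\pi_{2^j}\le\theta$. Then $v=2^{j+1}$ satisfies (W). □

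## 8. Appendix

*Proof of Lemma 1.* We follow the proof of [1, Theorem 1.2]. Put each residue into $U$ independently with probability $\varepsilon$. An $m$-element set meets at most $m^2$ of its $N$ translates, so it has at least $N/m^2$ pairwise disjoint translates. The probability that some $m$-element set has no translate in $U$ is therefore at most
$$N^m\exp(-\varepsilon^mN/m^2)\le\exp\big(m\log N-\sqrt N/m^2\big).$$
For small $\varepsilon_*$ we have $m\le\log N$ and $N\ge\varepsilon_*^{-2}$, so this bound is less than $1/2$. By Markov's inequality, $U$ has more than $2\varepsilon N$ elements with probability at most $1/2$. Hence a suitable $U$ exists. □

## References

[1] N. Alon, B. Bukh, B. Sudakov, Discrete Kakeya-type problems and small bases, Israel J. Math. 174 (2009); arXiv:0711.1604.

[2] C. Andrieu, L. A. Breyer, A. Doucet, Convergence of simulated annealing using Foster–Lyapunov criteria, J. Appl. Probab. 38 (2001), 975–994.

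[3] C. J. P. Bélisle, Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$, J. Appl. Probab. 29 (1992), 885–895.

[4] H. Crauel, Random point attractors versus random set attractors, J. London Math. Soc. 63 (2001), 413–427.

[5] F. Flandoli, B. Gess, M. Scheutzow, Synchronization by noise, Probab. Theory Related Fields 168 (2017); arXiv:1411.1340.

[6] M. Gerber, L. Bornn, Improving simulated annealing through derandomization, J. Global Optim. 68 (2017); arXiv:1505.03173.

[7] A. Gorodetski, V. Kleptsyn, Synchronization properties of random piecewise isometries, Comm. Math. Phys. 345 (2016); arXiv:1408.1140.

[8] M. Locatelli, Convergence of a simulated annealing algorithm for continuous global optimization, J. Global Optim. 18 (2000), 219–233.

[9] J. Ombach, D. Tarłowski, Nonautonomous stochastic search in global optimization, J. Nonlinear Sci. 22 (2012), 169–185.

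[10] D. Tarłowski, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, J. Math. Anal. Appl. (2017), doi:10.1016/j.jmaa.2016.11.076.
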